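# EXACT DUAL DYNAMIC PROGRAMMING BY MANY-VALUED SOLUTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The dual equation of dynamic programming is studied for the relaxed problem of Bolza with a compact control set, continuous data that are locally Lipschitz in the state, dynamics of linear growth, and a lower semicontinuous terminal cost. It is shown to have exactly one global solution among many-valued functions, defined as complexes of sheaves. This solution determines the value function exactly, without convexity, calmness or controllability. A verification theorem for global $C^1$ solutions follows. When the dynamics and the running cost are $C^1$ in the state, the solution carries a field of extremals that contains an optimal trajectory from every feasible point.

## 1. INTRODUCTION

Our subject is the problem

$$\text{minimize }\int_a^b L(t,x(t),u(t))\,dt+l(x(b)) \tag{1}$$

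over pairs with prescribed $x(a)\in R^n$ and

$$\dot x(t)=f(t,x(t),u(t)),\qquad u(t)\in U\quad\text{a.e.} \tag{2}$$

The following hypothesis is always in force.

> **(H)** The set $U\subset R^m$ is nonempty and compact. The functions $f$, $L$ are continuous, and are Lipschitz in $x$ on bounded sets, uniformly in $(t,u)$. Moreover $|f(t,x,u)|\le K(1+|x|)$. The function $l:R^n\to R\cup\{+\infty\}$ is lower semicontinuous and is finite somewhere.

Put $\xi=(x^0,x)$ and $g=(L,f)$. A *trajectory* is an absolutely continuous solution of the relaxed system

$$\dot\xi\in\operatorname{co}g(t,x,U). \tag{3}$$

Its cost on $[t,b]$ is $x^0(b)-x^0(t)+l(x(b))$. Let $\Omega(t,x,c)$ be the set of trajectories on $[t,b]$ that start at $(0,x)$ and cost at most $c$. It is compact in the uniform topology. The value $S(t,x)$ is the least $c$ for which this set is nonempty, or $+\infty$ if there is none. It equals the unrelaxed value if $l$ is finite and continuous, or if the sets $g(t,x,U)+[0,\infty)\times\{0\}$ are convex [21].

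For $p=(y^0,y)$ put $H(t,x,p)=\max_{u\in U}p\,g(t,x,u)$. Nowakowski [15] proposed to find $S$ from a function $V(t,p)$, homogeneous in the multipliers, that solves $V_t+H(t,-V_y,p)=0$. On the hyperplane $y^0=-1$, his equation and his rule for recovering $S$ read

$$V_t+H(t,-V_y,(-1,y))=0, \tag{4}$$

$$x=-V_y,\qquad S=-V-yx. \tag{5}$$

The method is intended for constrained problems, in which $S$ need not be differentiable or calm. Its verification theorem, however, starts from a given solution. It compares a candidate only with trajectories of the form $x(t)=-V_y(t,p(t))$, with $p$ of bounded variation. Existence of $V$ is derived from a field of extremals [14], which is itself assumed.

Does (4) have a solution for a general problem, and does that solution determine $S$? For fully convex problems the duality theory of Rockafellar and Wolenski [18] answers this. Otherwise the convex conjugate of $S$ retains only its convex hull. The Legendre transform of a smooth nonconvex function is many-valued [7], and our $S$ may even be discontinuous.

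We answer both questions affirmatively under (H), with many-valued functions taken in the sense of Tamarkin [19]. Theorem 3.1 shows that (4) has a unique global solution, with no growth condition, and that (5) recovers $S$ from it after passing to the lower envelope. The solution also determines the cohomology of every set $\Omega(t,x,c)$. Section 4 draws three consequences.

- A global $C^1$ solution whose boundary value is the Legendre transform of a convex superlinear or a $C^1$ terminal cost gives the value relative to *all* trajectories. No lifting hypothesis is needed.
- For a fixed endpoint, the solution is single-valued exactly when $S$ is convex in $x$. Thus many values cannot be avoided.
- For data of class $C^1$ in $x$, an optimal field of extremals is obtained from the solution.

The closest earlier results are the following. Barron and Jensen [4] and Frankowska [8] characterize discontinuous value functions by the primal equation. Generating families describe many-valued solutions for smooth data [5, 3], and Morse theory on spaces of controls goes back at least to [1]. For smooth Hamiltonian flows, existence and uniqueness of sheaf solutions is the theorem of Guillermou, Kashiwara and Schapira [9]. Their construction extends by completion to continuous Hamiltonians of compact support [2, 10]. The Riemannian case is made explicit in [16], and a microlocal inequality for causal sets is proved in [11]. The use of microsupports as subdifferentials is due to Vichery [20].

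A control Hamiltonian is in general neither smooth nor compactly supported, and has no flow. What is new here is the identification of every sheaf solution for such a Hamiltonian by means of the space of trajectories, and the exact duality that results. The uniqueness proof combines Holmgren's pairing with an adjoint solution and the doubling of variables of [6].

Unlike [15], we require continuity in $t$, a fixed compact $U$, and solutions defined for all $y$. The results are structural, and no numerical method is claimed.

We make one normalization. Let $r:R\to[a,b]$ be smooth, equal to $a$ for $t\le a$ and to $b$ for $t\ge b$, with $r'>0$ in between. Replacing $g$ by $r'(t)g(r(t),\cdot,\cdot)$ only reparametrizes (3) and (4). So we assume that $g$ is continuous for all $t\in R$ and vanishes for $t\notin(a,b)$, and we consider (4) for all $t\in R$.

## 2. MANY-VALUED FUNCTIONS AND THEIR LEGENDRE TRANSFORMS

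Fix a field $\mathbf k$. A *complex* is an object of the derived category of sheaves of $\mathbf k$-vector spaces that is bounded below. We write $\mathbf k_Z$ for the constant sheaf on $Z$ extended by zero, and $\mathcal F_t$ for the restriction of $\mathcal F$ to time $t$. Sheaf cohomology is denoted by $H^*$, and cohomology with compact supports by $H_c^*$.

From [13, Chapter II] we use proper base change, the projection formula, and continuity of $H^*$ under decreasing intersections of compact sets. We also use the Vietoris–Begle theorem: $\mathcal F\cong Re_*e^{-1}\mathcal F$ if $e$ is proper with contractible fibres.

Let $\mathcal F$ be a complex on a manifold and $\phi$ a $C^1$ function. Call $m$ a *critical point* of $\phi$ for $\mathcal F$ if

$$\varinjlim_{O\ni m}H^*\bigl(O,\,O\cap\{\phi<\phi(m)\};\mathcal F\bigr)\ne0 .$$

This holds, for instance, if the stalk at $m$ is nonzero and $m$ is a local minimum of $\phi$ on the support of $\mathcal F$. The *microsupport* $SS(\mathcal F)$ is the closure of the set of covectors $d\phi(m)$ at critical points.

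We need six standard facts. The numbers refer to [13], which treats bounded complexes. For complexes bounded below see [12, Chapters 2–5], and also [17].

**(S1)** If $h$ is smooth and proper on the support of $\mathcal F$, each covector of $SS(Rh_*\mathcal F)$ pulls back, at some point, to a covector of $SS(\mathcal F)$ (5.4.4).

**(S2)** If no nonzero covector of $SS(\mathcal F)$ pulls back to zero under a smooth map $h$, then $SS(h^{-1}\mathcal F)\subset h^*SS(\mathcal F)$. Equality holds for submersions. A complex on $M\times R^k$ whose covectors have no $R^k$-component is an inverse image from $M$ (5.4.5, 5.4.13).

**(S3)** If $SS(\mathcal F)$ and $SS(\mathcal G)$ contain no opposite nonzero covectors, then $SS(\mathcal F\otimes\mathcal G)\subset SS(\mathcal F)+SS(\mathcal G)$ (5.4.14). If $0$ is a regular value of $\phi\in C^1$, the nonzero covectors of $SS(\mathbf k_{\{\phi\ge0\}})$ are the positive multiples of $d\phi$ along $\{\phi=0\}$ (5.3.3).

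**(S4)** On an open interval, if $dt$ never belongs to $SS(\mathcal F)$, restriction from $[t_0,t_1]$ to $t_0$ is bijective on cohomology. The same holds with $-dt$ and $t_1$ (2.7.2).

**(S5)** Let $\mathcal F$ be extended by zero from a coordinate half-space $\{w<0\}$. If $dw$-components are ignored, each covector in the microsupport of the extension is a limit of covectors of $SS(\mathcal F)$ (6.3.1).

**(S6)** Consider complexes on $T\times R^k$ that are constant along open rays of $R^k$. Integration with compact supports over $\{ww'\le0\}$ defines an equivalence $\mathcal K\mapsto\mathcal K^\wedge$, the Fourier–Sato transform. Its inverse is integration over $\{ww'\ge0\}$ followed by the shift $[k]$. Moreover, $\tau\,dt+w'\,dw\in SS(\mathcal K)$ at $(t,w)$ if and only if $\tau\,dt-w\,dw'\in SS(\mathcal K^\wedge)$ at $(t,w')$ (3.7.9, 5.5.5).

**Definition.** A *many-valued function* on a manifold $M$ is a complex $\mathcal V$ on $M\times R$ such that

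$$H_c^*(\{m\}\times(v,+\infty);\mathcal V)=0\qquad\text{for all }(m,v). \tag{6}$$

It has a *jet* with value $v$ and differential $\zeta$ at $m$ if $\zeta-dv\in SS(\mathcal V)$ at $(m,v)$. A many-valued function of $(t,y)$ is a *solution* of (4) if each of its jets satisfies (4).

An upper semicontinuous real function $V$ is represented by $\mathbf k_{\{v\le V\}}$, and we call such complexes *single-valued*. If $V\in C^1$, the jets are the usual ones, by (S3). Thus classical solutions are solutions.

The first lemma is the usual deformation argument of critical point theory.

**Lemma 2.1.** *Let $e:Y\to M$ be a proper map from a locally compact metric space to a manifold. Let $\beta$ be a continuous map on $Y$ and $\mathcal A$ a complex on its target. Suppose that for some neighbourhood $O$ of $m$ there is a homotopy $h_\lambda:e^{-1}(O)\to Y$, $0\le\lambda\le\delta$, with*

$$h_0=\mathrm{id},\qquad\beta\circ h_\lambda=\beta,\qquad\phi\circ e\circ h_\lambda<\phi\circ e\quad\text{for }\lambda>0 .$$

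*Then $m$ is not a critical point of $\phi$ for $Re_*\beta^{-1}\mathcal A$.*

*Proof.* For a neighbourhood $O_i$ of $m$, put $Y_i=e^{-1}(O_i)$ and $Y_i^-=Y_i\cap\{\phi\circ e<\phi(m)\}$. The groups in the direct limit are $H^*(Y_i,Y_i^-;\beta^{-1}\mathcal A)$.

Given $O_1$, properness provides $\lambda_1>0$ and a smaller $O_2$ such that $h_\lambda(Y_2)\subset Y_1$ for $\lambda\le\lambda_1$ and $h_{\lambda_1}(Y_2)\subset Y_1^-$. The inclusion $(Y_2,Y_2^-)\to(Y_1,Y_1^-)$ is therefore homotopic to a map into $Y_1^-$, through maps of pairs that preserve $\beta$. It induces zero on cohomology. ∎

Let $T$ be $R$ or a point. Let $\mathcal F$ be a many-valued function of $(t,x)\in T\times R^n$, whose value is denoted by $x^0$. Its *Legendre transform* is

$$\mathcal L\mathcal F=R\pi_{2!}\bigl(\pi_1^{-1}\mathcal F\otimes\mathbf k_{\{v\le x^0-yx\}}\bigr),$$

where $\pi_1$ and $\pi_2$ project $(t,\xi,y,v)$ to $(t,\xi)$ and to $(t,y,v)$. It commutes with fixing $t$. Parts (i) and (ii) below are Tamarkin's theorem [19], with a parameter. Part (iii) deals with abnormal multipliers.

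**Proposition 2.1.** (i) *$\mathcal L$ is an equivalence onto the many-valued functions of $(t,y)$. If $\mathcal V=\mathcal L\mathcal F$, then*

$$H^j(\mathcal F_{(t,\xi)})\cong H_c^{j+n}(\{(y,v):v+yx\ge x^0\};\mathcal V_t). \tag{7}$$

(ii) *$\mathcal F$ has a jet with value $x^0$ and differential $\tau\,dt+y\,dx$ at $(t,x)$ if and only if $\mathcal V$ has one with value $x^0-yx$ and differential $\tau\,dt-x\,dy$ at $(t,y)$.*

(iii) *If $\tau\,dt+p\,d\xi\in SS(\mathcal F)$ at $(t,\xi)$, there are covectors $\tau_i\,dt+p_i\,d\xi\in SS(\mathcal F)$ at points $(t_i,\xi_i)$ with $y_i^0<0$ and $(t_i,x_i,\tau_i,p_i)\to(t,x,\tau,p)$.*

*Proof.* By exhaustion, (6) implies that $H_c^*$ vanishes on each whole vertical line. Hence it also vanishes on each half-line $(-\infty,v]$.

We pass to homogeneous variables. Let $\mathcal F^h$ be the inverse image of $\mathcal F$ under $(t,\eta,\sigma)\mapsto(t,\eta/\sigma)$, $\sigma>0$. For a many-valued function $\mathcal V$ of $(t,y)$, let $\mathcal V^h$ be its inverse image under $(t,p,v)\mapsto(t,-y/y^0,-v/y^0)$, $y^0<0$. Extend both by zero to $T\times R^{n+2}$, and use the pairing $p\eta+v\sigma$.

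Integration along an open ray shifts degrees by one. So $(\mathcal F^h)^\wedge[1]$ is obtained by integrating $\mathcal F$ over the sets $\{p\xi+v\le0\}$. For $y^0\ge0$ such a set is a union of vertical lines or of half-lines $(-\infty,\cdot\,]$, and the result is zero. Thus

$$(\mathcal F^h)^\wedge[1]\cong(\mathcal L\mathcal F)^h .$$

For the same reason, the inverse transform of any $\mathcal V^h[-1]$ vanishes on $\{\sigma\le0\}$. It therefore equals $\mathcal F^h$, where $\mathcal F[-n]$ is the integral of $\mathcal V$ over $\{v+yx\ge x^0\}$. Both integrals satisfy (6), since a half-open interval has $H_c^*=0$. Now (S6) gives (i).

By (S2) and (S6), $\tau\,dt+p\,d\xi\in SS(\mathcal F)$ at $(t,\xi)$ if and only if

$$\tau\,dt-\xi\,dp-dv\in SS((\mathcal L\mathcal F)^h)\quad\text{at }(t,p,v)\text{ for some }v,$$

and then $v=-p\xi$. Taking $y^0=-1$ and using (S2) gives (ii).

By (S5), the displayed covector is a limit of covectors based in $\{y^0<0\}$, except for its $dy^0$-component $-x^0$. Rescale these so that their $dv$-component is $-1$, and apply the same correspondence. This gives (iii). ∎

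## 3. EXISTENCE, UNIQUENESS AND THE DUAL VALUE FUNCTION

We first work in the variables $(t,\xi)$. Let $\Sigma$ be the closed cone of covectors $\tau\,dt+p\,d\xi$ such that

$$\tau+H(t,x,p)=0 .$$

On $\Sigma$, $p=0$ implies $\tau=0$.

Let $Y$ be the space of pairs $(t,\gamma)$, where $\gamma:R\to R^{n+1}$ is constant on $(-\infty,t]$ and is a trajectory on $[t,\infty)$. All these curves are constant before $a$ and after $b$, and we give them the uniform topology. Put

$$e(t,\gamma)=(t,\gamma(t)),\qquad\beta(t,\gamma)=\gamma(b).$$

The map $e$ is proper, by Gronwall's inequality and the compactness of relaxed trajectories. Its fibres are contractible: follow $\gamma$ up to a time $s$, then use a fixed constant control, and let $s$ decrease to $t$.

**Proposition 3.1.** *For every complex $\mathcal A$ on $R^{n+1}$, the complex $\mathcal F=Re_*\beta^{-1}\mathcal A$ satisfies $SS(\mathcal F)\subset\Sigma$ and $\mathcal F_b\cong\mathcal A$.*

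*Proof.* The second assertion holds because $e$ is a homeomorphism over $t=b$. For the first, let $d\phi(m)\notin\Sigma$.

Suppose that $\phi_t+H(t,x,\phi_\xi)<0$ at $m$. Then $\phi$ strictly decreases along every trajectory near $m$. Let $h_\lambda$ delete the part of $\gamma$ over $[t,t+\lambda]$ and replace $t$ by $t+\lambda$.

Suppose instead that $\phi_t+H(t,x,\phi_\xi)>0$ at $m$. Choose $u\in U$ with $\phi_t+\phi_\xi\, g(t,x,u)>0$ near $m$. Let $h_\lambda$ prolong $\gamma$ backward over $[t-\lambda,t]$ with the constant control $u$, and replace $t$ by $t-\lambda$.

In both cases the homotopy is continuous, preserves $\beta$, and strictly decreases $\phi\circ e$ near $e^{-1}(m)$ for small $\lambda>0$. By Lemma 2.1, $m$ is not critical. Since $\Sigma$ is closed, $SS(\mathcal F)\subset\Sigma$. ∎

Uniqueness rests on the following conservation law.

**Lemma 3.1.** *Let $SS(\mathcal G)\subset\Sigma$ and $SS(\mathcal D)\subset-\Sigma$, and let the support of $\mathcal D$ be bounded in $\xi$. Then the restrictions*

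$$H^*([t_0,t_1]\times R^{n+1};\mathcal G\otimes\mathcal D)\to H^*(R^{n+1};\mathcal G_{t_i}\otimes\mathcal D_{t_i}),\qquad i=0,1,$$

*are bijective.*

*Proof.* On the space of $(t,\xi,\xi')$, let $\mathcal P$ be the tensor product of $\mathcal G$, taken in $(t,\xi)$, and $\mathcal D$, taken in $(t,\xi')$. Opposite covectors of the two factors would have no spatial components, and hence would vanish. By (S2) and (S3), each covector of $SS(\mathcal P)$ has the form

$$\bigl(H(t,x',-p')-H(t,x,p)\bigr)\,dt+p\,d\xi+p'\,d\xi'. \tag{8}$$

Let $\kappa$ exceed the Lipschitz constant of $g$ in $x$ on a ball containing the 1-neighbourhood of the spatial support of $\mathcal D$. Work over a bounded open interval containing $[t_0,t_1]$. Put

$$\rho(t)=\varepsilon\exp(-\kappa t),\qquad Z_\varepsilon=\{|\xi-\xi'|\le\rho(t)\},$$

with $\varepsilon$ so small that $\rho\le1$. At the boundary of $Z_\varepsilon$, the covectors of $SS(\mathbf k_{Z_\varepsilon})$ are

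$$\lambda(-\kappa\rho\,dt-\omega\,d\xi+\omega\,d\xi'),\qquad\lambda\ge0,\quad\omega=(\xi-\xi')/\rho. \tag{9}$$

In the interior they are zero.

If the sum of (8) and (9) has no spatial components, then $p=-p'=\lambda\omega$. Its time component is then

$$\lambda\bigl(H(t,x',\omega)-H(t,x,\omega)-\kappa\rho\bigr),$$

which is negative for $\lambda>0$ and zero for $\lambda=0$. In particular the sum vanishes only when both terms do, so (S3) applies to $\mathcal P\otimes\mathbf k_{Z_\varepsilon}$.

Projection to the time axis is proper on the support of this complex. By (S1), the microsupport of its direct image never contains $dt$. By (S4), restriction from $Z_\varepsilon\cap\{t_0\le t\le t_1\}$ to $Z_\varepsilon\cap\{t=t_0\}$ is bijective on the cohomology of $\mathcal P$.

These sets meet the support of $\mathcal P$ in compact sets. As $\varepsilon\downarrow0$ they decrease to the corresponding parts of the diagonal, where $\mathcal P=\mathcal G\otimes\mathcal D$. Continuity of cohomology gives the assertion for $i=0$. For $i=1$, use $\rho(t)=\varepsilon\exp(\kappa t)$, which makes the time component positive for $\lambda>0$. ∎

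**Proposition 3.2.** *Every complex $\mathcal G$ with $SS(\mathcal G)\subset\Sigma$ is isomorphic to $Re_*\beta^{-1}\mathcal G_b$.*

*Proof.* Choose a smooth $\chi$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$, with $\chi'>0$ in between. Put $r_t(\lambda)=t+\chi(\lambda)(b-t)$. On $Y\times[0,1]$ define

$$q(t,\gamma,\lambda)=\bigl(r_t(\lambda),\gamma(r_t(\lambda))\bigr),\qquad\bar e(t,\gamma,\lambda)=e(t,\gamma).$$

Restriction to $\lambda=0$ and to $\lambda=1$ gives morphisms

$$Re_*e^{-1}\mathcal G\longleftarrow R\bar e_*q^{-1}\mathcal G\longrightarrow Re_*\beta^{-1}\mathcal G_b .$$

The left term is $\mathcal G$, by the Vietoris–Begle theorem. It suffices to show that both arrows are isomorphisms on stalks. Fix $(t,\xi)$ and put $X=e^{-1}(t,\xi)$. The maps on stalks are the restrictions of $H^*(X\times[0,1];q^{-1}\mathcal G)$ to the two ends.

Use $\lambda$ as time. The dynamics become $\tilde g=r_t'\,g(r_t,\cdot,\cdot)$, and the Hamiltonian becomes $\tilde H=r_t'\,H(r_t,\cdot,\cdot)$. Both are zero if $t\ge b$. Let $\tilde\Sigma$ be the corresponding cone. By (S2), the inverse image $\tilde{\mathcal G}$ of $\mathcal G$ under this change of time has its microsupport in $\tilde\Sigma$.

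Apply Proposition 3.1 to the system $\tilde g$ with time reversed, with the datum $\mathbf k_{\{\xi\}}$ at $\lambda=0$. Returning to the time $\lambda$, we obtain a complex $\mathcal D$ with spatially bounded support. Its covectors satisfy $\tau=\tilde H(\lambda,x,-p)$, that is, $SS(\mathcal D)\subset-\tilde\Sigma$.

Over $0\le\lambda\le1$, the complex $\mathcal D$ is the direct image of $\mathbf k$ under the endpoint map on the space of pairs consisting of $\lambda$ and a trajectory on $[0,\lambda]$ from $\xi$. Truncation maps $X\times[0,1]$ properly onto that space, with contractible fibres. The Vietoris–Begle theorem and the projection formula therefore give

$$H^*(X\times I;q^{-1}\mathcal G)\cong H^*(I\times R^{n+1};\tilde{\mathcal G}\otimes\mathcal D)$$

for $I=[0,1]$, $\{0\}$, $\{1\}$, compatibly with restriction. Lemma 3.1 finishes the proof. ∎

Put $A=\{\xi:x^0+l(x)\le0\}$. The complex $\mathbf k_A$ is the many-valued function that represents $-l$. The boundary value for (4) is its Legendre transform $\mathcal L\mathbf k_A$. For the fixed endpoint $x(b)=x_b$ with zero terminal cost, this is the linear function $-yx_b$.

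**Theorem 3.1.** *Assume* (H).

(i) *For every many-valued function $\mathcal W$ of $y$, equation* (4) *has a solution $\mathcal V$ with $\mathcal V_b\cong\mathcal W$. It is unique up to isomorphism.*

(ii) *Let $\mathcal V$ be the solution with $\mathcal V_b\cong\mathcal L\mathbf k_A$. Then for all $t\in[a,b]$ and all $x$, $c$, $j$,*

$$H^j(\Omega(t,x,c);\mathbf k)\cong H_c^{j+n}(\{(y,v):v+yx+c\ge0\};\mathcal V_t). \tag{10}$$

*In particular, $S(t,x)\le c$ if and only if the right side is nonzero for $j=0$.*

(iii) *For this solution, let $\Lambda(t,x)$ be the set of $(y,v)$ such that $\mathcal V$ has a jet at $(t,y)$ with value $v$ and $y$-derivative $-x$. Then*

$$S(t,x)=\lim_{\delta\downarrow0}\ \inf\{-v-yx':\ |x'-x|<\delta,\ (y,v)\in\Lambda(t,x')\}. \tag{11}$$

*Proof.* Write $\mathcal V=\mathcal L\mathcal F$. By Proposition 2.1(ii), $\mathcal V$ solves (4) if and only if the covectors of $SS(\mathcal F)$ with $y^0<0$ lie in $\Sigma$. Since $H$ is continuous and independent of $x^0$, Proposition 2.1(iii) shows that this is equivalent to $SS(\mathcal F)\subset\Sigma$.

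Uniqueness now follows from Proposition 3.2. For existence, take $\mathcal A=\mathcal L^{-1}\mathcal W$ in Proposition 3.1. The resulting $\mathcal F$ satisfies (6). Indeed, translation in $x^0$ preserves trajectories. The preimage under $e$ of a vertical half-line is thus a product of a compact set and a half-line, and $\beta$ maps each of these half-lines homeomorphically onto a vertical half-line. On the latter, $H_c^*(\,\cdot\,;\mathcal A)=0$. This proves (i).

Let $\mathcal A=\mathbf k_A$. By proper base change, the stalk of $\mathcal F$ at $(t,(-c,x))$ has the cohomology of $\Omega(t,x,c)$. So (7) gives (10). The stalks are nonzero exactly on the closed set

$$C=e(\beta^{-1}(A))=\{(t,\xi):x^0+S(t,x)\le0\}.$$

If $(y,v)\in\Lambda(t,x')$, then $(t,(v+yx',x'))\in C$ by Proposition 2.1(ii). Hence $-v-yx'\ge S(t,x')$. As $S$ is lower semicontinuous, the right side of (11) is at least $S(t,x)$.

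Conversely, let $S(t,x)<\infty$. Let $x_i$ minimize $S(t,x')+i|x'-x|^2$ over $|x'-x|\le1$. Then $x_i\to x$ and $S(t,x_i)\le S(t,x)$. For large $i$, the function $-x^0+i|x'-x|^2$ has a local minimum on the support of $\mathcal F_t$ at $(-S(t,x_i),x_i)$. Its differential there belongs to $SS(\mathcal F_t)$.

By (S2), this differential is the spatial part of a covector of $SS(\mathcal F)$, and it has $y^0=-1$. Proposition 2.1(ii) gives $(y,v)\in\Lambda(t,x_i)$ with $-v-yx_i=S(t,x_i)$. This proves (11). ∎

We call the solution in (ii) the *dual value function*, and we keep the notation $\mathcal V$, $\mathcal F$, $C$.

*Remarks to Theorem 3.1.* (i) The equation is imposed only for $y^0=-1$, yet (10) and (11) hold for abnormal problems too. Abnormal multipliers enter as limits, through Proposition 2.1(iii).

(ii) A closed state constraint $x(t)\in Q$ is covered with no constraint qualification. Adjoin the equation $\dot x_{n+1}=\operatorname{dist}(x,Q)$, and require $x_{n+1}$ to vanish at both ends.

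(iii) The solution continues through poles, at which [15] has to exclude instants of time. For example, let $n=1$, $f=0$, $L=-x^2/2$, $l=x^2/2$, and let $s=b-t$ in the original time. Then $\mathcal V$ is the function $y^2/(2(1-s))$, placed in degree $0$ for $s<1$ and in degree $1$ for $s>1$.

## 4. A GLOBAL VERIFICATION THEOREM AND A DUAL FIELD OF EXTREMALS

The hypotheses of the first consequence involve no sheaves. They put no restriction on the growth of $V$, and case (b) allows a saddle-shaped terminal cost.

**Theorem 4.1.** *Assume* (H). *Let $V\in C^1([a,b]\times R^n)$ solve* (4), *and suppose that one of the following holds.*

(a) *$l$ is convex, $l(x)/|x|\to\infty$ as $|x|\to\infty$, and $V(b,y)=\max_x(-l(x)-yx)$.*

(b) *$l\in C^1(R^n)$, and for every $x$ the multiplier $y=-l_x(x)$ satisfies $V_y(b,y)=-x$ and $V(b,y)=-l(x)-yx$.*

*Then $S(t,\cdot)$ is the lower semicontinuous envelope of*

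$$x\mapsto\inf\{-V(t,y)-yx:\ V_y(t,y)=-x\}.$$

*Thus a trajectory is globally optimal if and only if its cost equals this envelope at its initial point. Moreover, there is an integer $d$, equal to $0$ in case* (a), *such that*

$$H^j(\Omega(t,x,c);\mathbf k)\cong H_c^{j+n-d}(\{y:V(t,y)+yx+c\ge0\};\mathbf k). \tag{12}$$

*Proof.* After the change of time of §1, $V$ is a $C^1$ solution for all $t\in R$. We claim that

$$\mathcal L\mathbf k_A\cong\mathbf k_{\{v\le V(b,\cdot)\}}[-d]. \tag{13}$$

Given this, uniqueness yields $\mathcal V\cong\mathbf k_{\{v\le V\}}[-d]$. Then (11) gives the first assertion. Formula (10) gives (12) after the compact intervals in $v$ are collapsed.

In case (a), the sets $\{\xi\in A:v\le x^0-yx\}$ are compact, convex and locally uniformly bounded. They are nonempty exactly when $v\le V(b,y)$. The Vietoris–Begle theorem gives (13) with $d=0$.

In case (b), every jet of $\mathcal L\mathbf k_A$ is a jet of $V(b,\cdot)$, by Proposition 2.1(ii). Make the $C^1$ change of variable $v\mapsto v-V(b,y)$. All jets then have value zero and differential zero. Proposition 2.1(iii), applied to this many-valued function, shows that no covector has a $dy$-component or a positive $dv$-component.

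By (S2), the complex is an inverse image from the $v$-line, and is constant on each side of $0$. It vanishes for $v>0$, by (6). For $v<0$, restriction from $[v,0]$ to $v$ is bijective on cohomology by (S4). So is restriction to $0$, because $H_c^*([v,0))=0$. The complex is therefore $E\otimes\mathbf k_{\{v\le0\}}$ for a graded vector space $E$.

Applied at a point of $A$, formula (7) expresses $\mathbf k$ as a tensor product with the factor $E$. Hence $E$ is one-dimensional, and (13) follows. ∎

The next theorem determines how far single-valued functions can go when the endpoint is confined to a bounded set.

**Theorem 4.2.** *Assume* (H). *If $S(t,\cdot)$ is convex for every $t$, then each nonempty $\Omega(t,x,c)$ has the cohomology of a point, and in particular is connected. If $\{l<\infty\}$ is bounded, the dual value function is single-valued if and only if $S(t,\cdot)$ is convex for every $t$.*

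*Proof.* Suppose that the sections $C(t)$ of $C$ are convex. The set $C$ is closed, and each of its points lies on a trajectory that stays in $C$ for all time. Hence the nearest-point projection onto $C(t)$ is jointly continuous in $t$ and in the projected point.

We show that $SS(\mathbf k_C)\subset\Sigma$ by applying Lemma 2.1 to the inclusion of $C$. Let $m\in C$ and $d\phi(m)\notin\Sigma$. If $\phi_t+H>0$ at $m$, use the backward flow of a constant control, as in Proposition 3.1. This flow preserves $C$.

If $\phi_t+H<0$ at $m$, choose a closed ball $B$ that contains the velocity set (3) at $m$ in its interior and is contained in $\{w:\phi_t(m)+\phi_\xi(m)w<0\}$. Let $w_0$ be its centre. For $(t,\xi)\in C$ near $m$ and small $\lambda\ge0$, a trajectory from $(t,\xi)$ to $A$ shows that $C(t+\lambda)$ meets $\xi+\lambda B$. The projection $\xi_\lambda$ of $\xi+\lambda w_0$ onto $C(t+\lambda)$ therefore lies in $\xi+\lambda B$. So $(t,\xi)\mapsto(t+\lambda,\xi_\lambda)$ is the required homotopy.

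Proposition 3.2 now gives $\mathcal F\cong\mathbf k_C$, which is the first assertion. If $\{l<\infty\}$ is bounded, then $S$ is bounded below and its domain is bounded in $x$. As in case (a) above, $\mathcal L\mathbf k_C$ is then the single-valued function $\max_x(-S(t,x)-yx)$.

Conversely, if $\mathcal V\cong\mathbf k_{\{v\le V\}}$, then (10) gives (12) with $d=0$. A closed subset of $R^n$ has $H_c^n\ne0$ if and only if it is all of $R^n$. Taking $j=0$, we get $S(t,x)=\sup_y(-V(t,y)-yx)$, which is convex in $x$. ∎

We turn to the field of extremals. Suppose that $g_x$ exists and is continuous. Let $\mathcal U$ be the compact convex metrizable space of relaxed controls on $[a,b]$ [21], and write $g(t,x,\mu)$ for the corresponding average of $g$. An *extremal* is a pair $\xi(\cdot)$, $p(\cdot)$ that satisfies, for some $\mu\in\mathcal U$ and almost every $t$,

$$\dot\xi=g(t,x,\mu),\qquad\dot p=-p\,g_\xi(t,x,\mu),\qquad p\,g(t,x,\mu)=H(t,x,p).$$

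Extremals with bounded initial data form a relatively compact family, and their limits are extremals.

Let $\Gamma$ be the set of $(t,\xi,p)$ with $p\ne0$ and $-H\,dt+p\,d\xi\in SS(\mathcal F)$. By Proposition 2.1, $y^0\le0$ on $\Gamma$, and the part with $y^0=-1$ corresponds exactly to the jets of $\mathcal V$.

**Theorem 4.3.** *Assume* (H), *and let $g_x$ be continuous. From every point of $\Gamma$ with $a\le t<b$ there starts an extremal on $[t,b]$ that remains in $\Gamma$. If $S(t,x)<\infty$, then $(t,(-S(t,x),x),p)\in\Gamma$ for some $p$, and every extremal in $\Gamma$ from such a point is optimal.*

*Proof.* Fix $s\in(a,b]$ and put $M=(-\infty,s)\times R^{n+1}$. Define the proper map

$$F:M\times\mathcal U\to M\times R^{n+1},\qquad F(t,\xi,\mu)=(t,\xi,\xi'),$$

where $\xi'$ is the state reached at time $s$. Put $\mathcal K=RF_*\mathbf k$.

Cut each trajectory at time $s$. The relaxed controls that produce a given first piece form a nonempty compact convex set. Base change, the Vietoris–Begle theorem and the projection formula therefore give

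$$\mathcal F|_M\cong R\pi_*(\mathcal K\otimes\pi'^{-1}\mathcal F_s), \tag{14}$$

where $\pi$ and $\pi'$ are the projections to $(t,\xi)$ and to $\xi'$.

We claim that if $\tau\,dt+p\,d\xi-p'\,d\xi'\in SS(\mathcal K)$, then an extremal on $[t,s]$ joins $(\xi,p)$ to $(\xi',p')$. Here zero multipliers are allowed. This condition is closed. So it suffices to show that a point $m$ is not critical for $\phi$ when $d\phi(m)$ violates it.

For $(t,\xi,\mu)$ near $F^{-1}(m)$, let $p(\cdot)$ solve the adjoint equation with $p(s)=-\phi_{\xi'}$. The derivative of $\phi\circ F$ at $\lambda=0$ along

$$\bigl(t,\ \xi+\lambda w,\ \mu+\lambda(\nu-\mu)\bigr) \tag{15}$$

equals

$$(\phi_\xi-p(t))\,w-\int_t^s p(r)\bigl(g(r,x(r),\nu)-g(r,x(r),\mu)\bigr)\,dr .$$

At each point of $F^{-1}(m)$, either $p(t)\ne\phi_\xi$ or the maximum condition fails. So this derivative is negative for some $(w,\nu)\in R^{n+1}\times\mathcal U$.

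The derivative is affine in $(w,\nu)$ and continuous in all variables. A finite partition of unity gives a continuous choice of $(w,\nu)$ that makes it negative near the compact set $F^{-1}(m)$. The derivative along (15) is also jointly continuous in $\lambda$ and the other variables. Hence (15) is a homotopy as in Lemma 2.1, and the claim follows.

Along an extremal, $p=0$ if and only if $p'=0$. So (S3) applies to the tensor product in (14). By (S1), each point of $\Gamma$ with $t<s$ is joined by an extremal to a nonzero covector of $SS(\mathcal F_s)$. By (S2), that covector gives a point of $\Gamma$ at time $s$.

Apply this successively on a partition of $[t,b]$, concatenate the extremals, and let the mesh tend to zero. A subsequence converges to an extremal with nonzero multiplier. It lies in $\Gamma$, because microsupports are closed.

Finally, $(t,(-S(t,x),x))$ is a boundary point of $C$, so $\mathcal F$ is not locally constant near it. By (S2) and closedness, the point carries a nonzero covector of $SS(\mathcal F)$, and this covector has $p\ne0$. An extremal in $\Gamma$ from there ends in $A$. Its cost is therefore at most $S(t,x)$. ∎

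If the hypotheses of Theorems 4.1 and 4.3 both hold, then from each $(t,y)$ there starts an absolutely continuous multiplier $y(\cdot)$ for which $x(s)=-V_y(s,y(s))$ is an extremal trajectory. The existence of such multipliers is a hypothesis in the dual feedback theorem of [15].

**Example.** Let $n=1$, $f=u$, $U=[-1,1]$, $L=-|x|$, and require $x(b)=0$. Put $s=b-t$ in the original time. Equation (4) is

$$V_s=|y|+|V_y|,\qquad V=0\ \text{ at }s=0 .$$

The bound $|x(t+r)|\le\min(|x|+r,\,s-r)$ is attained by moving away from $0$ and then returning. It gives

$$S(t,x)=-\tfrac14\bigl(s^2+2s|x|-x^2\bigr)\qquad\text{for }|x|\le s,$$

and $S=+\infty$ elsewhere. This function is not convex. By Theorem 4.2 there is no single-valued solution in our sense, and in particular no global $C^1$ solution.

The conjugate $\max_x(-S-yx)=s^2/2+s|y|$ is locally Lipschitz and satisfies the equation almost everywhere. Conjugating it again gives $-s^2/2$ at $x=0$, whereas the true value is $-s^2/4$.

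The dual value function has a further branch. In the region $0<|x|<s$ the function $S$ is smooth, and $-x^0-S$ attains its minimum on $C$ along the graph $x^0=-S$. By Proposition 2.1(ii), $\mathcal V$ therefore contains the jets of

$$W=\tfrac12s^2-s|y|+y^2,\qquad0<|y|<s/2 .$$

On this branch, rule (5) gives $|x|=s-2|y|$ and $S=y^2-s^2/2$. Its lower envelope (11) is the whole value function.
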